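\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Negative Dependence in Knockout Tournaments\\ under Interval Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Zou and Hu proved that a random permutation, and hence the score vector of a knockout tournament with a random draw and equally strong players, has \emph{negative regression dependence} (NRD) and \emph{negative left-tail} and \emph{right-tail dependence} (NLTD, NRTD). They conjectured that the three kinds of conditioning may be mixed. We prove this conjecture as a consequence of a stronger result. Condition each coordinate of a uniformly random permutation to lie in an interval. Then the unconstrained coordinates are stochastically decreasing in all the endpoints. Moreover, the inequality defining \emph{negative association} (NA) holds for every split of the coordinates into two groups such that intervals from different groups are nested or disjoint. We also prove converses for tournaments with $2^\ell\ge 4$ players and all winning probabilities in $(0,1)$. With a random draw, each of NRD, NLTD and NRTD is equivalent to equal strength. With an arbitrary distribution of the bracket, each of NRD and NLTD is equivalent to exchangeability of the scores. With a non-random draw, each of NA and NRTD holds exactly when the winning probability in every match does not depend on which players reach it.
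\medskip

\noindent \textbf{MSC2020 subject classification}: Primary 60E15; Secondary 62H05, 60C05
\end{abstract}

\section{Introduction}

\subsection{Negative dependence}
\label{subsect-1.1}

Negative dependence has several inequivalent formulations. Some restrict the sign of covariances, and others describe how the conditional distribution of one group of variables responds to information about another. This paper is about which of these properties survive when each variable is known to lie in a given range.

All random vectors below take finitely many values, and all conditioning events are assumed to have positive probability. Monotonicity is meant in the weak sense, and vectors are ordered coordinatewise. Put $[n]=\{1,\ldots,n\}$ and $\bm X_J=(X_j)_{j\in J}$. The symbol $[\bm X|A]$ stands for a vector with the conditional law of $\bm X$ given $A$. We write $\bm X\ge_{\rm st}\bm Y$ if $\E[\varphi(\bm X)]\ge\E[\varphi(\bm Y)]$ for every increasing $\varphi$.

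\begin{definition}
{\rm \citep{AS81,JP83}}\ \ The vector $\bm X=(X_1,\ldots,X_n)$ is negatively associated {\rm (NA)} if $\Cov(f(\bm X_G),g(\bm X_L))\le 0$ for all disjoint $G,L\subset[n]$ and all increasing $f,g$.
\end{definition}

\begin{definition}
{\rm \citep{DR98,HX06}}\ \ The vector $\bm X$ is negatively regression dependent {\rm (NRD)} if
$$
 [\bm X_I|\bm X_J=\bm x_J]\ge_{\rm st}[\bm X_I|\bm X_J=\bm x_J^*]
$$
for all disjoint $I,J\subset[n]$ and all $\bm x_J\le\bm x_J^*$. Replacing ``$=$'' in both conditions by ``$\le$'' defines negative left-tail dependence {\rm (NLTD)}. Replacing it by ``$>$'', or equivalently by ``$\ge$'', defines negative right-tail dependence {\rm (NRTD)}.
\end{definition}

We shall use two stronger notions. Intervals are closed and may be points, half-lines or $\R$. Two intervals \emph{cross} if they intersect and neither contains the other.

\begin{definition}
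\label{def-int}
The vector $\bm X$ is called
\begin{itemize}
\item[{\rm (1)}] negatively interval dependent {\rm (NID)} if
\begin{equation}
\label{eq-nid}
 [\bm X_I\,|\,\bm a_J\le\bm X_J\le\bm b_J]\ge_{\rm st}[\bm X_I\,|\,\bm a_J^*\le\bm X_J\le\bm b_J^*]
\end{equation}
for all disjoint $I,J\subset[n]$ and all $\bm a_J\le\bm a_J^*$, $\bm b_J\le\bm b_J^*$ with entries in $[-\infty,\infty]$;

\item[{\rm (2)}] interval negatively associated {\rm (INA)} if
\begin{equation}
\label{eq-ina}
 \Cov\big(f(\bm X_G),g(\bm X_L)\,\big|\,X_1\in B_1,\ldots,X_n\in B_n\big)\le0
\end{equation}
for all increasing $f,g$, all partitions $[n]=G\cup L$, and all intervals $B_1,\ldots,B_n$ such that no $B_i$ with $i\in G$ crosses any $B_j$ with $j\in L$.
\end{itemize}
\end{definition}

In \eqref{eq-ina}, intervals belonging to the same group may cross, and $f$ and $g$ may depend on the constrained coordinates. The notions are related as follows.
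\begin{itemize}
\item[(1)] If $\bm X$ is INA, then it is NA given any pairwise non-crossing interval constraints. In particular, $\bm X$, $[\bm X|\bm X\ge\bm x]$ and $[\bm X|\bm X\le\bm x]$ are NA.

\item[(2)] No interval crosses $\R$. So if $\bm X$ is INA, then under arbitrary interval constraints \eqref{eq-ina} holds for every set $L$ of unconstrained coordinates.

\item[(3)] INA implies NID. Indeed, let $A=\{\bm a_J\le\bm X_J\le\bm b_J^*\}$ and let $g$ be increasing. Applying (2) to the indicators of $\{\bm X_J\not\le\bm b_J\}$ and $\{\bm X_J\ge\bm a_J^*\}$ gives
$$
 \E[g(\bm X_I)|A,\bm X_J\le\bm b_J]\ge\E[g(\bm X_I)|A]\ge\E[g(\bm X_I)|A,\bm X_J\ge\bm a_J^*].
$$

\item[(4)] NID implies NRD, NLTD and NRTD, by taking points and half-lines.

\item[(5)] NRD implies none of NLTD, NRTD and NA \citep{SH26}. Thus neither NID nor INA follows from NRD.
\end{itemize}

We often use the identity
\begin{equation}
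\label{eq-cov}
 \Cov(F,H)=\E[\Cov(F,H|Z)]+\Cov(\E[F|Z],\E[H|Z]).
\end{equation}

\subsection{Tournaments}

A knockout tournament with $n=2^\ell$ players is played on a complete binary tree of height $\ell$. A \emph{bracket} places the players at the leaves. Each internal vertex is a match between the winners of its two subtrees, which we call its \emph{sides}. When players $i$ and $j$ meet, $i$ wins with probability $p_{ij}=1-p_{ji}$, independently of the bracket and of the other duels. The score $S_i$ is the number of matches that player $i$ wins, and $\bm S=(S_1,\ldots,S_n)$. The players have \emph{equal strength} if $p_{ij}=1/2$ for all $i\ne j$.

A \emph{draw} is a probability distribution on brackets. Two cases are standard \citep{ACKPR17,MR23}.

(1)\ The \emph{random draw} is the uniform distribution. It amounts to pairing the surviving players uniformly at random in each round.

(2)\ A \emph{non-random draw} consists of one fixed bracket.

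\subsection{Motivation}

A \emph{random permutation} is a uniformly random rearrangement of a fixed list of real numbers, with ties allowed. \citet{JP83} proved that it is NA. \citet{MR23} observed that $\bm S$ is a random permutation under a random draw with equal strength. \citet[Lemma 3.3 and Theorem 3.2]{SZH26} then proved that a random permutation, and hence this score vector, is NRD, NLTD and NRTD. (We use the numbering of the arXiv version of their paper.) Each of these properties allows only one kind of information at a time. Their Conjecture 3.4 asserts that monotonicity persists when lower bounds on some coordinates, upper bounds on others, and exact values of still others are given together. For a non-random draw with equal strength, they proved NA and NRTD in their Theorems 3.9 and 3.10. They also gave four-player counterexamples for unequal strengths, and for NRD and NLTD under a non-random draw.

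Some related results are known. The multivariate monotone column permanent theorem of \citet{BHVW11}, together with the theory of \citet{BBL09}, shows that the indicators $1_{\{X_i>t_i\}}$ of a random permutation remain NA when some of them are fixed. This involves one threshold per coordinate, and so covers neither general increasing functions nor two-sided constraints. \citet[Theorem 3.9]{Li26} obtains negative dependence inequalities for uniform rook placements on Ferrers boards, which correspond to one-sided constraints. Constructions of NRD vectors by conditioning are the subject of \citet{ZSH26}, a paper that we know only through its citation in \citet{SH26}.

Our main result is that every random permutation is INA, and hence NID (Theorem \ref{th-perm}). This one statement contains the NA theorem of Joag-Dev and Proschan, the three properties proved by Su, Zou and Hu, and their conjecture (Corollary \ref{co-conj}). It goes beyond the conjecture in two ways: the constraints may be two-sided, and the conclusion covers arbitrary increasing functions of the constrained coordinates. Examples \ref{ex-gap} and \ref{ex-cross} show that neither the interval hypothesis nor the non-crossing hypothesis can be dropped.

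It follows that $\bm S$ is INA and NID under a random draw with equal strength. For $\ell\ge2$ and $0<p_{ij}<1$, we also replace the four-player counterexamples by necessary and sufficient conditions (Theorems \ref{th-random}, \ref{th-any} and \ref{th-fixed}).

Section \ref{sect-2} treats random permutations, and Section \ref{sect-3} treats tournaments.

\section{Random permutations}
\label{sect-2}

We begin with two examples that explain the form of Definition \ref{def-int}. In both, $\bm X$ is a random permutation of $(1,\ldots,n)$.

\begin{example}
\label{ex-gap}
Let $B\subset[n]$ be any nonempty set that is not an interval of integers, and choose $u<v<w$ with $u,w\in B$ and $v\notin B$. Condition on $X_1\in B$, and fix $X_4,\ldots,X_n$ at the values outside $\{u,v,w\}$. The unconstrained pair $(X_2,X_3)$ is then uniform on $(u,v)$, $(v,u)$, $(v,w)$, $(w,v)$. Under this law,
$$
 \P(X_3\ge w|X_2=u)=0<\frac12=\P(X_3\ge w|X_2=v),
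$$
and $\P(X_2\ge v,X_3\ge w)=1/4>3/16=\P(X_2\ge v)\P(X_3\ge w)$. So both monotonicity and negative association fail if $B$ is admitted as a constraint. \qed
\end{example}

\begin{example}
\label{ex-cross}
Take any two crossing intervals, with integer endpoints $1\le a_1<a_2\le b_1<b_2\le n$, and condition only on $a_1\le X_1\le b_1$ and $a_2\le X_2\le b_2$. Under this law,
$$
 \P(X_2>b_1|X_1<a_2)=\frac{b_2-b_1}{b_2-a_2+1}<\frac{b_2-b_1}{b_2-a_2}=\P(X_2>b_1|X_1\ge a_2).
$$
So \eqref{eq-ina} fails when $1\in G$ and $2\in L$. \qed
\end{example}

\begin{theorem}
\label{th-perm}
Every random permutation is {\rm INA} and, hence, {\rm NID}.
\end{theorem}

Taking half-lines and points in \eqref{eq-nid} gives Conjecture 3.4 of \citet{SZH26}.

\begin{corollary}
\label{co-conj}
Let $\bm X$ be a random permutation, let $I,J,K,L\subset[n]$ be pairwise disjoint, and let $\psi$ be increasing. Then
$$
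 \E[\psi(\bm X_L)\,|\,\bm X_I\ge\bm x_I,\ \bm X_J\le\bm x_J,\ \bm X_K=\bm x_K]
$$
is decreasing in $(\bm x_I,\bm x_J,\bm x_K)$ on the set where the conditioning event has positive probability.
\end{corollary}

The proof of Theorem \ref{th-perm} needs some notation and two lemmas. A \emph{system of size $n$} is a family $\cB=(B_i)$ of $n$ integer intervals $B_i=[a_i,b_i]\subset[n]$, indexed by any set of $n$ elements, usually $[n]$. A permutation $\bm x$ of $(1,\ldots,n)$ is \emph{admissible} if $x_i\in B_i$ for all $i$, and $\cB$ is \emph{feasible} if an admissible permutation exists. In that case $\P_\cB$, $\E_\cB$ and $\Cov_\cB$ refer to a vector $\bm X$ that is uniform on the admissible permutations. An index $j$ is \emph{free} if $B_j=[n]$.

For $r\in[n]$, let $e_r(t)=t+1_{\{t\ge r\}}$ be the increasing bijection from $[n-1]$ onto $[n]\setminus\{r\}$. It acts on vectors coordinatewise. If $\P_\cB(X_i=r)>0$, then the intervals
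\begin{equation}
\label{eq-delete}
 e_r^{-1}(B_k)=\big[a_k-1_{\{a_k>r\}},\ b_k-1_{\{b_k\ge r\}}\big],\qquad k\ne i,
\end{equation}
form a feasible system $\cB^{i,r}$ of size $n-1$, in which free indices remain free. Given $X_i=r$, the law of $(X_k)_{k\ne i}$ is the image of $\P_{\cB^{i,r}}$ under $e_r$.

Fixing one coordinate and comparing the remaining lists of values is also the starting point of the proof of Lemma 3.3 in \citet{SZH26}. What makes two-sided constraints tractable is that \emph{both} endpoints in \eqref{eq-delete} increase with $r$, whereas $e_r(t)$ decreases with $r$.

\begin{lemma}
\label{le-mono}
Let $\cB=([a_i,b_i])$ and $\cB^*=([a_i^*,b_i^*])$ be feasible systems of size $n$ with $\bm a\le\bm a^*$ and $\bm b\le\bm b^*$. If the indices in $L$ are free in both systems and $g$ is increasing, then $\E_\cB[g(\bm X_L)]\ge\E_{\cB^*}[g(\bm X_L)]$.
\end{lemma}

\begin{proof}
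We use induction on $n$, the case $n=1$ being trivial. Let $\cC$ be any feasible system of size $n\ge2$ in which the indices of $L$ are free. Let $i\notin L$, and let $r<s$ be two possible values of $X_i$ under $\P_\cC$. By \eqref{eq-delete}, the induction hypothesis applies to the pair $\cC^{i,r}$, $\cC^{i,s}$. Together with $e_r\ge e_s$, it gives
\begin{align*}
 \E_\cC[g(\bm X_L)|X_i=r]&=\E_{\cC^{i,r}}[g(e_r(\bm X_L))]\ge\E_{\cC^{i,s}}[g(e_r(\bm X_L))]\\
 &\ge\E_{\cC^{i,s}}[g(e_s(\bm X_L))]=\E_\cC[g(\bm X_L)|X_i=s].
\end{align*}
Averaging over the values of $X_i$, we obtain
\begin{equation}
\label{eq-step}
 \E_\cC[g(\bm X_L)|X_i\le t]\ge\E_\cC[g(\bm X_L)]\ge\E_\cC[g(\bm X_L)|X_i\ge t']
\end{equation}
whenever the conditioning events have positive probability.

Now pass from $\cB$ to $\cB^*$ by first raising the right endpoints, one index at a time, and then raising the left endpoints in the same way. No index of $L$ is affected. Every intermediate system is feasible, because its intervals contain those of $\cB$ in the first stage and those of $\cB^*$ in the second. At each step apply \eqref{eq-step}, with $\cC$ the larger of the two systems involved. The expectation of $g(\bm X_L)$ does not increase, by the first inequality in the first stage and by the second inequality in the second.
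\end{proof}

The next proof follows the scheme of \citet{FM92}, which is to split on an event that moves the two functions in opposite directions. Here the event has to involve an index of $G$, so that the indices of $L$ stay free. We find one by asking which coordinate takes the smallest value.

\begin{lemma}
\label{le-free}
Let $\cB$ be a feasible system, and let $G\cup L$ be a partition of its indices such that every index in $L$ is free. Then $\Cov_\cB(f(\bm X_G),g(\bm X_L))\le0$ for all increasing $f,g$.
\end{lemma}

\begin{proof}
We use induction on $\sum_i|B_i|$, over systems of all sizes. There is nothing to prove if $G$ or $L$ is empty, which covers size one. Drop the subscript $\cB$, and put
$$
 F=f(\bm X_G),\qquad H=g(\bm X_L),\qquad R=\{i:\P(X_i=1)>0\}.
$$
The events $\{X_i=1\}$, $i\in R$, partition the sample space. For $i\in R$, let $m_i=\E[F|X_i=1]$. The induction hypothesis for $\cB^{i,1}$ gives
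\begin{equation}
\label{eq-ih}
 \Cov(F,h(\bm X_L)\,|\,X_i=1)\le0\qquad\hbox{for all $i\in R$ and all increasing $h$}.
\end{equation}

\emph{Case 1: $|R|=1$ or $R\subset L$.} Exchanging two coordinates in $L$ changes neither the law of $\bm X$ nor the value of $F$. Hence $m_i$ is the same for all $i\in R$. Apply \eqref{eq-cov} with $Z$ the index at which $\bm X$ equals $1$. The second term vanishes, and the first is nonpositive by \eqref{eq-ih}.

\emph{Case 2: $|R|\ge2$ and $R\cap G\ne\emptyset$.} Choose $i\in R\cap G$ that minimizes $m_i$ over $R\cap G$, and note that $B_i=[1,b_i]$. Let $j\in R\cap L$. Since $j$ is free, exchanging coordinates $i$ and $j$ is a bijection from the admissible permutations with $x_j=1$ onto those with $x_i=1$ and $x_j\le b_i$. It lowers coordinate $i$ and fixes the other coordinates in $G$, so it does not increase $F$. Therefore
$$
 m_j\ge\E[F|X_i=1,X_j\le b_i]\ge\E[F|X_i=1]=m_i,
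$$
where the second inequality is \eqref{eq-ih} with $h(\bm x_L)=1_{\{x_j>b_i\}}$. Thus $m_i\le m_k$ for every $k\in R$. Since $|R|\ge2$, the event $\{X_i\ge2\}$ has positive probability, and
\begin{equation}
\label{eq-F}
 \E[F|X_i=1]\le\E[F|X_i\ge2].
\end{equation}
On the other hand, Lemma \ref{le-mono}, applied to the systems in which $B_i$ is replaced by $\{1\}$ and by $[2,b_i]$, gives
\begin{equation}
\label{eq-H}
 \E[H|X_i=1]\ge\E[H|X_i\ge2].
\end{equation}
The induction hypothesis for the second of these systems gives $\Cov(F,H|X_i\ge2)\le0$. Now apply \eqref{eq-cov} with $Z=1_{\{X_i\ge2\}}$. The first term is nonpositive by this inequality and \eqref{eq-ih}, and the second by \eqref{eq-F} and \eqref{eq-H}.
\end{proof}

It remains to allow constraints in both groups. We remove one connected component of the crossing relation at a time. Such components are a classical tool for families of intervals; see \citet{FG65}.

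\begin{proof}[Proof of Theorem \ref{th-perm}]
A random permutation of $x_1\le\cdots\le x_n$ is the image of a random permutation of $(1,\ldots,n)$ under the increasing map $r\mapsto x_r$. Preimages of intervals under this map are integer intervals, and taking preimages preserves inclusion and disjointness. It therefore suffices to prove that
$$
 \Cov_\cB(F,H)\le0,\qquad F=f(\bm X_G),\quad H=g(\bm X_L),
$$
for increasing $f,g$, a feasible system $\cB$, and a partition $G\cup L$ with no crossing between the groups. We use induction on $n$, and may assume that $G$ and $L$ are nonempty.

\emph{Step 1: an innermost component.} Join two indices if their intervals cross. Among the connected components of this graph, choose one, $C$, for which $\max_{i\in C}|B_i|$ is smallest. It lies in $G$ or in $L$, and by symmetry we assume $C\subset G$. The set $U=\bigcup_{i\in C}B_i$ is an interval. We claim that
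\begin{equation}
\label{eq-module}
 B_k\supset U\quad\hbox{or}\quad B_k\cap U=\emptyset\qquad\hbox{for every }k\notin C.
\end{equation}

Suppose first that $B_k\subsetneq B_i$ for some $k\notin C$ and $i\in C$. An interval $B_{k'}$ that crosses $B_k$ meets $B_i$, does not contain $B_i$, and does not cross $B_i$ because $k'\notin C$. So $B_{k'}\subsetneq B_i$. Repeating this argument, all intervals in the component of $k$ are proper subsets of $B_i$, contrary to the choice of $C$.

Hence, for $k\notin C$, each $B_i$ with $i\in C$ that meets $B_k$ is contained in $B_k$. The intervals crossing such a $B_i$ then meet $B_k$ as well, and \eqref{eq-module} follows because $C$ is connected.

\emph{Step 2: a representation of $\bm X$.} Write $c=|C|$ and $U=[u+1,u+c+d]$, where $d\ge0$ by feasibility. Put $U'=[u+1,u+d]$, which is empty if $d=0$.

The \emph{inner system} has value set $U$. It consists of the intervals $B_i$, $i\in C$, and $d$ new free indices. Let $(\bm V,\bm W)=((V_i)_{i\in C},W_1,\ldots,W_d)$ be uniform on its admissible permutations. Define a bijection from $[n-c]$ onto $[n]\setminus\{V_i:i\in C\}$ by
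$$
 \phi_{\bm W}(t)=\left\{\begin{array}{ll}
  t,& t\le u,\\
  W_{t-u},& t\in U',\\
  t+c,& t>u+d.
 \end{array}\right.
$$
By \eqref{eq-module}, the sets $\phi_{\bm W}^{-1}(B_k)$, $k\notin C$, are intervals that do not depend on $\bm W$. They form the \emph{outer system}, of size $n-c$. Being preimages, they have no crossing between $G\setminus C$ and $L$.

An admissible permutation for $\cB$, together with an ordering of the $d$ values of $U$ not used by $C$, corresponds to exactly one pair of admissible permutations for the inner and outer systems, and every pair arises in this way. In particular, both systems are feasible. Let $\bm Y$ be uniform on the admissible permutations of the outer system and independent of $(\bm V,\bm W)$. Since there are always $d!$ orderings, the vector given by
$$
 X_i=V_i\quad(i\in C),\qquad X_k=\phi_{\bm W}(Y_k)\quad(k\notin C)
$$
has law $\P_\cB$.

\emph{Step 3: the covariance given $\bm Y$.} Fix $\bm Y$, and let $D=\{Y_k-u:k\in L,\ Y_k\in U'\}$. Then $H$ is an increasing function of $\bm W_D$, and $F$ is an increasing function of $(\bm V,\bm W_{[d]\setminus D})$. The indices of $\bm W_D$ are free in the inner system. So Lemma \ref{le-free} gives $\Cov(F,H|\bm Y)\le0$.

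\emph{Step 4: the conditional means.} We have $\E[F|\bm Y]=\bar f(\bm Y_{G\setminus C})$, where
$$
 \bar f(\bm y)=\E\big[f\big(\bm V,(\phi_{\bm W}(y_k))_{k\in G\setminus C}\big)\big]
$$
for vectors $\bm y$ with distinct entries in $[n-c]$. Let $\bm y\le\bm y'$ be two such vectors. Since the entries of each are distinct, there is a permutation $\pi$ of $[d]$ with $\pi(y_k'-u)=y_k-u$ whenever $y_k$ and $y_k'$ both lie in $U'$. Put $W_s'=W_{\pi(s)}$. Then $(\bm V,\bm W')$ has the same law as $(\bm V,\bm W)$, and
$$
 \phi_{\bm W}(y_k)\le\phi_{\bm W'}(y_k')\qquad\hbox{for all }k\in G\setminus C.
$$
Indeed, equality holds if $y_k,y_k'\in U'$. In the remaining cases the inequality follows from $y_k\le y_k'$ and the fact that all entries of $\bm W$ lie in $U$. Hence $\bar f(\bm y)\le\bar f(\bm y')$. In the same way, $\E[H|\bm Y]=\bar g(\bm Y_L)$ with $\bar g$ increasing.

An increasing function on a finite set of vectors extends to an increasing function on the whole space. The induction hypothesis for the outer system therefore gives $\Cov(\E[F|\bm Y],\E[H|\bm Y])\le0$. Together with Step 3 and \eqref{eq-cov}, this proves INA. The NID property follows from item (3) in Subsection \ref{subsect-1.1}.
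\end{proof}

\section{Knockout tournaments}
\label{sect-3}

Whatever the results, one player has score $\ell$, and $2^{\ell-h-1}$ players have score $h$ for $0\le h<\ell$. Let $\mathcal S$ be the set of vectors with these multiplicities. For $\bm s\in\mathcal S$, put $w(\bm s)=\P(\bm S=\bm s)$, and let $\bm s^{ij}$ be $\bm s$ with coordinates $i$ and $j$ exchanged. Thus $\bm S$ is exchangeable if and only if $w$ is constant on $\mathcal S$, that is, if and only if $\bm S$ is a random permutation.

Given the bracket, let $\xi_v\in\{0,1\}$ record which side wins match $v$. The score of a player is the number of consecutive matches, starting from that player's leaf, that go to the side containing the leaf. We use two simple facts.
\begin{itemize}
\item[(A)] If $i$ and $j$ meet in match $v$, then changing $\xi_v$ alone exchanges their scores and leaves all other scores unchanged. Applied to the final, this gives
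\begin{equation}
\label{eq-final}
 p_{ji}\,w(\bm s)=p_{ij}\,w(\bm s^{ij})\qquad\hbox{whenever }s_i=\ell,\ s_j=\ell-1.
\end{equation}

\item[(B)] Suppose that $\bm Y\ge_{\rm st}\bm Z$, and that $\varphi_1,\ldots,\varphi_m$ are increasing functions with $\sum_k\varphi_k(\bm Y)=\sum_k\varphi_k(\bm Z)=1$ almost surely. Then $\E[\varphi_k(\bm Y)]=\E[\varphi_k(\bm Z)]$ for each $k$, since the differences are nonnegative and sum to zero.
\end{itemize}

\subsection{Knockout tournaments with a random draw}

Part (1) of the next theorem strengthens Theorem 3.2 of \citet{SZH26} and Proposition 2 of \citet{MR23}. Part (2) is a converse.

\begin{theorem}
\label{th-random}
Let a knockout tournament with $n=2^\ell$ players have a random draw.
\begin{itemize}
\item[{\rm (1)}] If the players have equal strength, then $\bm S$ is {\rm INA} and {\rm NID}.
\item[{\rm (2)}] If $\ell\ge2$ and $0<p_{ij}<1$ for all $i\ne j$, then each of the properties {\rm INA}, {\rm NID}, {\rm NRD}, {\rm NLTD} and {\rm NRTD} of $\bm S$ is equivalent to equal strength.
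\end{itemize}
\end{theorem}

\begin{proof}
With equal strength, $\bm S$ is exchangeable by symmetry, so (1) follows from Theorem \ref{th-perm}. For (2), it remains to show that each of NRD, NLTD and NRTD forces equal strength. The first two cases are covered by Theorem \ref{th-any} below.

Suppose that $\bm S$ is NRTD, and fix $i$. Given $S_i\ge\ell-1$, and also given $S_i\ge\ell$, exactly one player $j\ne i$ has $S_j\ge\ell-1$. Let $\rho_{ij}>0$ be the probability that $i$ and $j$ meet in the final. By (B),
$$
 \frac{\rho_{ij}}{\P(S_i\ge\ell-1)}=\P(S_j\ge\ell-1|S_i\ge\ell-1)=\P(S_j\ge\ell-1|S_i\ge\ell)=\frac{\rho_{ij}\,p_{ij}}{\P(S_i\ge\ell)}.
$$
Hence $p_{ij}=\gamma_i$ does not depend on $j$. Since $\gamma_i+\gamma_j=1$ for all $i\ne j$ and $n\ge3$, every $\gamma_i$ equals $1/2$.
\end{proof}

\subsection{Knockout tournaments with an arbitrary draw}

Seeded draws lie between the random and the non-random draw. To decide which draws give NRD, we need a lemma about three coordinates.

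\begin{lemma}
\label{le-three}
Let $\bm Y=(Y_1,Y_2,Y_3)$ be {\rm NRD} and take its values among the rearrangements of three distinct numbers. If $Y_1$ takes each of the three numbers with positive probability, then all six rearrangements are equally likely.
\end{lemma}

\begin{proof}
Take the numbers to be $1,2,3$, and put $w_{xyz}=\P(\bm Y=(x,y,z))$ and $q_r=\P(Y_1=r)>0$. Let $\{i,j,k\}=\{1,2,3\}$. If $Y_i\in\{1,2\}$, then exactly one of $Y_j,Y_k$ is at least $3$. If $Y_i\in\{2,3\}$, then exactly one of them is at least $2$. So (B) gives
\begin{equation}
\label{eq-order}
 \P(Y_j<Y_k|Y_i=r)=\P(Y_j<Y_k|Y_i=r+1),\qquad r=1,2,
\end{equation}
whenever both sides are defined. For $i=1$ this yields $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and
$$
 (w_{123},w_{213},w_{312})=\alpha\,(q_1,q_2,q_3),\qquad(w_{132},w_{231},w_{321})=\beta\,(q_1,q_2,q_3).
$$
For $i=2$, \eqref{eq-order} gives $w_{213}w_{321}=w_{312}w_{123}$ and $w_{123}w_{231}=w_{321}w_{132}$. These identities also hold, trivially, when a conditioning event is null. They reduce to $\alpha\beta q_2=\alpha^2q_1=\beta^2q_3$. In the same way, $i=3$ gives $\alpha\beta q_2=\beta^2q_1=\alpha^2q_3$. Hence $\alpha=\beta=1/2$ and $q_1=q_2=q_3$.
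\end{proof}

\begin{theorem}
\label{th-any}
Let a knockout tournament with $n=2^\ell$ players have an arbitrary draw, where $\ell\ge2$ and $0<p_{ij}<1$ for all $i\ne j$. Then each of the properties {\rm INA}, {\rm NID}, {\rm NRD} and {\rm NLTD} of $\bm S$ is equivalent to exchangeability of $\bm S$, and each implies that the players have equal strength.
\end{theorem}

\begin{proof}
If $\bm S$ is exchangeable, then it has all four properties by Theorem \ref{th-perm}, and $p_{ij}=1/2$ by \eqref{eq-final}. It remains to show that each of NRD and NLTD makes $w$ constant.

(1)\ Suppose that $\bm S$ is NRD. Let $w(\bm s)>0$, and fix a bracket of positive probability and results that produce $\bm s$. Write $i\sim j$ if $w(\bm s^{ij})>0$. By (A) and the positivity of the winning probabilities, $i\sim j$ whenever $i$ and $j$ have met.

NRD is preserved when the values of some coordinates are fixed. So if $i\sim j$, $i\sim k$, and $s_i,s_j,s_k$ are distinct, then Lemma \ref{le-three} applies to $(S_i,S_j,S_k)$ given that all other scores agree with $\bm s$. It yields
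\begin{equation}
\label{eq-triple}
 w(\bm s^{ij})=w(\bm s^{ik})=w(\bm s^{jk})=w(\bm s).
\end{equation}

Let $m$ be the champion. We show that $j\sim m$ for all $j\ne m$, by downward induction on $s_j$. This is clear if $j$ lost to $m$. Otherwise $j$ lost to some $i$ with $s_j<s_i<s_m$. Then $i\sim j$ and $i\sim m$, and \eqref{eq-triple} gives $j\sim m$.

Since $\ell\ge2$, any two players with different scores belong to a triple that contains $m$ and has three distinct scores. Applying \eqref{eq-triple} with $i=m$, we find that no exchange of two coordinates changes $w(\bm s)$. This holds for every $\bm s$ with $w(\bm s)>0$, so $w$ is constant.

(2)\ Suppose that $\bm S$ is NLTD, and put $\theta_i=\P(S_i=\ell)>0$. Fix $i\ne j$, let $J=[n]\setminus\{i,j\}$, and let $\bm t_J$ have all entries at most $\ell-1$. On the event $\{\bm S_J\le\bm t_J\}$, exactly one of $i,j$ is the champion. Compare $\bm t_J$ with the vector all of whose entries equal $\ell-1$. By (B), the conditional probability that $i$ is the champion is $\theta_i/(\theta_i+\theta_j)$. Thus
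$$
 \theta_j\,\P(S_i=\ell,\ \bm S_J\le\bm t_J)=\theta_i\,\P(S_j=\ell,\ \bm S_J\le\bm t_J),
$$
and this is also true when $\P(\bm S_J\le\bm t_J)=0$. Taking differences in each coordinate of $\bm t_J$, we get
$$
 w(\bm s)/\theta_i=w(\bm s^{ij})/\theta_j\qquad\hbox{whenever }s_i=\ell.
$$
Exchanges that involve the current champion connect all of $\mathcal S$, because three of them interchange any two other scores. Hence there is a constant $\kappa>0$ such that
\begin{equation}
\label{eq-theta}
 w(\bm s)=\kappa\,\theta_i\qquad\hbox{whenever }s_i=\ell.
\end{equation}
By \eqref{eq-final}, it follows that $p_{ij}/p_{ji}=\theta_i/\theta_j$ for all $i\ne j$.

For distinct $i,j,k,m$, let $q(ij;km)$ be the probability that $i,j$ are the finalists and $k,m$ are the losing semifinalists. Let $\alpha$ and $\beta$ be the probabilities that the semifinal pairs are $\{i,k\},\{j,m\}$ and $\{i,m\},\{j,k\}$, respectively. Then
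$$
 \frac{\theta_i+\theta_j}{\theta_k+\theta_m}=\frac{q(ij;km)}{q(km;ij)}
 =\frac{\alpha\,p_{ik}p_{jm}+\beta\,p_{im}p_{jk}}{\alpha\,p_{ki}p_{mj}+\beta\,p_{mi}p_{kj}}
 =\frac{\theta_i\theta_j}{\theta_k\theta_m},
$$
where the first equality comes from \eqref{eq-theta}. So $\theta_i^{-1}+\theta_j^{-1}=\theta_k^{-1}+\theta_m^{-1}$. Interchanging $j$ and $k$ and subtracting gives $\theta_j=\theta_k$. By \eqref{eq-theta}, $w$ is constant.
\end{proof}

\subsection{Knockout tournaments with a non-random draw}

In a fixed bracket, two first-round opponents cannot both have score $0$, so $\bm S$ is not exchangeable when $\ell\ge2$. Theorem \ref{th-any} therefore extends Example 3.6 of \citet{SZH26} as follows.

\begin{corollary}
For a non-random draw with $\ell\ge2$ and $0<p_{ij}<1$ for all $i\ne j$, the vector $\bm S$ is neither {\rm NRD} nor {\rm NLTD}.
\end{corollary}

In contrast, NA and NRTD can hold even without equal strength. Call the winning probabilities \emph{matchwise constant} if, for every match, $p_{ij}$ has the same value for all $i$ on its first side and all $j$ on its second side. Such probabilities form a family with $n-1$ free parameters, which includes equal strength. The next theorem thus contains Theorems 3.9 and 3.10 of \citet{SZH26}. Like their proof of NA, its proof uses an induction based on \eqref{eq-cov}.

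\begin{theorem}
\label{th-fixed}
Let a knockout tournament with $n=2^\ell$ players have a non-random draw, and let $0<p_{ij}<1$ for all $i\ne j$. The following are equivalent:
\begin{itemize}
\item[{\rm (i)}] the winning probabilities are matchwise constant;
\item[{\rm (ii)}] $[\bm S|\bm S\ge\bm s]$ is {\rm NA} for every $\bm s\in\R^n$ with $\P(\bm S\ge\bm s)>0$;
\item[{\rm (iii)}] $\bm S$ is {\rm NA};
\item[{\rm (iv)}] $\bm S$ is {\rm NRTD};
\item[{\rm (v)}] $\P(S_i\ge x,S_j\ge y)\le\P(S_i\ge x)\P(S_j\ge y)$ for all $i\ne j$ and all $x,y$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Then the variables $\xi_v$ are independent. The event $\{\bm S\ge\bm s\}$ prescribes the values of some of them, so they are still independent given this event. To obtain (ii), it suffices to show that the scores are NA whenever the $\xi_v$ are independent, possibly degenerate. We prove this for every finite rooted tree whose internal vertices have two children, by induction on the number of leaves. The case of one leaf is trivial.

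Choose a match between two leaves $i$ and $j$, and let $\xi$ be the indicator that $i$ wins it. Replace this match and its two leaves by a single leaf $*$. The score vector $\bm S'$ of the smaller tree is NA and independent of $\xi$, and
$$
 S_i=\xi\,(1+S_*'),\qquad S_j=(1-\xi)(1+S_*'),\qquad S_k=S_k'\quad(k\ne i,j).
$$
Hence $\bm S$ is NA given $\xi$. Let $G\cup L$ be a partition of the leaves with $i\in G$, and let $f,g$ be increasing. If $j\in G$, then $\E[g(\bm S_L)|\xi]$ is constant. If $j\in L$, then $\E[f(\bm S_G)|\xi]$ is increasing and $\E[g(\bm S_L)|\xi]$ is decreasing in $\xi$. In either case, \eqref{eq-cov} with $Z=\xi$ gives $\Cov(f(\bm S_G),g(\bm S_L))\le0$. This proves (ii).

Taking $\bm s=\bm 0$ in (ii) gives (iii). Also, for $\bm s_J\le\bm s_J^*$, (ii) shows that given $\bm S_J\ge\bm s_J$, the indicator of $\{\bm S_J\ge\bm s_J^*\}$ has nonpositive covariance with every increasing function of the other scores. This is (iv). Each of (iii) and (iv) clearly implies (v).

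Finally, assume (v). Consider a match in round $h$ whose sides have player sets $A$ and $A'$, and fix $j\in A'$. Exactly one $i\in A$ has $S_i\ge h-1$. Summing the inequalities
$$
 \P(S_i\ge h-1,S_j\ge h)\le\P(S_i\ge h-1)\P(S_j\ge h)
$$
over $i\in A$ therefore gives an equality, so each of them is an equality. The two sides are played independently, so the left-hand side equals $\P(S_i\ge h-1)\P(S_j\ge h-1)\,p_{ji}$. All these factors are positive, and thus
$$
 p_{ji}=\frac{\P(S_j\ge h)}{\P(S_j\ge h-1)}
$$
does not depend on $i\in A$. By symmetry, $p_{ij}$ does not depend on $j\in A'$. Since $p_{ij}=1-p_{ji}$, it depends on neither index, which is (i).
\end{proof}

\begin{remark}
Theorem \ref{th-fixed} shows that neither {\rm NA} nor {\rm NRTD} can be added to the list in Theorem \ref{th-any}. We have not characterized these two properties for an arbitrary draw, nor {\rm NA} for the random draw with unequal strengths.
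\end{remark}

\end{document}
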